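# A Direct Proof of the Kernel Map Representation for the Gaussian Neural Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian Neural Process (GNP; Bruinsma et al., 2021) owes its universality to a representation theorem for translation-equivariant maps from data sets to covariance functions. We give a short, self-contained proof of this theorem from Newton's identities and the Bolzano–Weierstrass Theorem. Moreover, the proof needs no bound on the size of the data sets, and it closes a gap in the original argument caused by unbounded outputs.

## 1. Introduction

The Gaussian Neural Process (GNP; Bruinsma et al., 2021) predicts a covariance function by drawing the data on the diagonal of an image, appending a fixed *source channel*, and applying a convolutional network. The main theorem behind the model, Thm E.1 of that paper, says that every continuous, translation-equivariant kernel map factors through this encoding with a continuous, translation-equivariant decoder. We make two contributions concerning this theorem.

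The first is a simpler proof. The original proof extends the kernel map to data sets with planar inputs, applies the four ConvDeepSet lemmas of Gordon et al. (2020), and then repairs the construction at the empty data set. The closest later treatment is by Bruinsma (2022, Thm 4.9), who recasts the result for abstract translation spaces as a companion to the ConvDeepSet theorem. Representation theorems for other groups also build on the ConvDeepSet argument (Holderrieth et al., 2021; Kawano et al., 2021), and Young (2026) proves injectivity of the ConvDeepSet encoding for distinct inputs. We assume none of these results. We write down the decoder and verify it with three short lemmas.

The second concerns the range of the outputs. Gordon et al. (2020) assume a compact output space, whereas Thm E.1 allows all real outputs. The difference matters: for any strictly positive-definite kernel fixed in advance, the set of encodings can fail to be closed (Prop C.1). We show that the theorem nevertheless holds as stated, by adapting the kernel to the collection of data sets.

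## 2. A Direct Construction of the Representation

Notation is collected in App A. The formal statement and its complete proof are in App B.

**Problem setup:** We are given a continuous kernel map $k$ with $k(D+t)=\mathsf T_{(t,t)}k(D)$, on data sets in which no input occurs more than $K$ times. We are also given a source channel $h$, which is fixed by the diagonal translations of the plane and by no others. We seek a stationary kernel $\psi$ and a decoder $\rho$ such that

$$
k(D)=\rho(E(D)),\qquad
E(D)=\begin{bmatrix}\sum_{i=1}^n\phi(y_i)\,\psi(\,\cdot-(x_i,x_i))\\ h\end{bmatrix},\qquad
\phi(y)=(1,y,\dots,y^K). \tag{1}
$$

The decoder must commute with *all* translations of the plane and be continuous on a closed set of encodings.

**Decoder:** Equivariance leaves only one candidate:

$$
\rho(\mathsf T_\tau E(D)):=\mathsf T_\tau k(D). \tag{2}
$$

Two things need checking. Equal encodings must receive equal values (Lem B.2), and a convergent sequence of encodings must come from bounded data (Lem B.3). A single subsequence argument then gives both continuity and closedness.

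Defining a map along orbits, as in (2), is a standard device. Bruinsma et al. (2021) use it at the empty data set, Bruinsma (2022) works with all translates of the source channel, and Goel et al. (2026) use it for compact groups.

**Multiscale kernel:** We take $\psi$ to be a mixture of ever narrower tent functions, in the manner of Pólya (1949). Once a tent is narrower than the gaps between the inputs, its Gram matrix is the identity. This observation gives the linear independence needed in Lem B.2. It also bounds the outputs in Lem B.3 when $K=1$, which is the case where the original argument has its gap.

**Comparison with the ConvDeepSet route:** We keep three ideas from earlier work. Power sums determine a multiset (Zaheer et al., 2017). Linear independence of kernel translates separates the inputs, and the density channel keeps the inputs from escaping to infinity (Gordon et al., 2020).

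The rest of that route is not needed. We do not extend $k$ off the diagonal, form quotients by permutations, construct and glue a homeomorphism for each data set size, or even show that $E$ is continuous in norm. The off-diagonal shift is just one more coordinate of the points where the kernel is centred. The estimate that bounds the inputs therefore bounds the shift too, and passing from diagonal to full equivariance requires no separate lemma.

## 3. Conclusion and Future Work

We have proved the representation theorem of the GNP from elementary facts, for unbounded outputs and data sets of unbounded size. Like the original, the result is qualitative. A natural next step is a modulus of continuity for $\rho$, which would help to quantify the error made by discretising the encoding.

## Appendix A. Notation and Terminology

**Data sets:** Let $\mathcal D=\bigcup_{n\ge0}(\mathbb R\times\mathbb R)^n$. Write a data set of size $n$ as $D=(\mathbf x,\mathbf y)$, and put

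$$|D|=n+\|\mathbf x\|_2+\|\mathbf y\|_2 .$$

Data sets converge if their size is eventually constant and their entries converge. The data set $D+t$ is obtained by adding $t\in\mathbb R$ to every input. A collection has *multiplicity at most $K$* if no input occurs more than $K$ times in any one of its data sets.

**Functions and translations:** Let $C$ be the space of continuous functions $\mathbb R^2\to\mathbb R$, with the metrisable topology of uniform convergence on compact sets. For $\tau\in\mathbb R^2$, let $\mathsf T_\tau f=f(\,\cdot-\tau)$, applied to every channel if $f$ is vector valued. In $C$,

$$
f_l\to f\ \text{ and }\ \tau_l\to\tau\quad\Longrightarrow\quad \mathsf T_{\tau_l}f_l\to\mathsf T_\tau f. \tag{A.1}
$$

Indeed, the difference is $\mathsf T_{\tau_l}(f_l-f)+(\mathsf T_{\tau_l}f-\mathsf T_\tau f)$, and $f$ is uniformly continuous on compact sets.

**Kernel maps:** A *kernel map* sends a data set $D$ to a function $k(D)\in C$ that does not depend on the order of the observations. Bruinsma et al. (2021) assume this invariance implicitly, and (1) is impossible without it. We do not need $k(D)$ to be positive semi-definite. The map is *translation equivariant* if $k(D+t)=\mathsf T_{(t,t)}k(D)$ for all $D$ and $t$.

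**Source channels:** A *source channel* is a function $h\in C$ such that

$$
\mathsf T_\tau h=h\quad\Longleftrightarrow\quad\tau_1=\tau_2. \tag{A.2}
$$

In the terms of Bruinsma et al. (2021), "$\Leftarrow$" is invariance to diagonal translations and "$\Rightarrow$" says that $h$ is $\mathbf e_\perp$-discriminating.

**Reproducing kernels:** Write $\psi_z=\psi(\,\cdot-z)$. If $(z,z')\mapsto\psi(z-z')$ is symmetric and positive semi-definite, then there is a Hilbert space $\mathcal H_\psi$ of functions that contains every $\psi_z$ and satisfies $\langle f,\psi_z\rangle=f(z)$ (Aronszajn, 1950). Consequently,

$$
\Big\|\sum_i c_i\psi_{z_i}\Big\|^2=\sum_{i,i'}c_ic_{i'}\,\psi(z_i-z_{i'}),
\qquad
\sup_z|f(z)|\le\psi(0)^{1/2}\|f\|. \tag{A.3}
$$

Encodings lie in $\mathcal H\times C$, where $\mathcal H=\mathcal H_\psi^{K+1}$. The first $K+1$ channels of an element $e$ are denoted $e_0,\dots,e_K$.

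## Appendix B. Representation of the Kernel Map

Fix a source channel $h$ and a closed collection $\tilde{\mathcal D}\subseteq\mathcal D$ that is stable under translations and permutations and has multiplicity at most $K$, where $K\ge1$. Let $k$ be a continuous, translation-equivariant kernel map on $\tilde{\mathcal D}$.

### B.1. The Multiscale Kernel

For $j\ge1$, the set $\tilde{\mathcal D}^{(j)}=\{D\in\tilde{\mathcal D}:|D|\le2^j\}$ is compact, being a finite union of closed and bounded subsets of Euclidean spaces. Choose $\delta_j\in(0,1/j]$. If $K=1$, choose it so small that

$$
|x_i-x_{i'}|\ge\delta_j\qquad\text{for all }(\mathbf x,\mathbf y)\in\tilde{\mathcal D}^{(j)}\text{ and }i\ne i'. \tag{B.1}
$$

This is possible because these gaps are continuous and positive on a compact set. Define

$$
\psi(z)=\sum_{j\ge1}2^{-j}\Lambda(z/\delta_j),\qquad \Lambda(u,v)=(1-|u|)_+\,(1-|v|)_+ .
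$$

The tent $\Lambda$ is positive semi-definite, since $\Lambda(z-z')$ is the $L^2$ inner product of the indicators of $z+[0,1]^2$ and $z'+[0,1]^2$. The series converges uniformly. Hence $\psi$ is continuous, positive semi-definite, non-negative, and compactly supported, with $\psi(0)=1$.

**Lem B.1 (Norms Bound Coefficients):** Let $f=\sum_{i=1}^n c_i\psi_{z_i}$.

(i) If all $c_i\ge0$, then $\|\mathbf c\|_2^2\le\|f\|^2$.

(ii) If $\|z_i-z_{i'}\|_\infty\ge\delta_j$ for all $i\ne i'$, then $\|\mathbf c\|_2^2\le2^j\|f\|^2$.

In particular, since $\delta_j\to0$, the functions $\psi_z$, $z\in\mathbb R^2$, are linearly independent.

**Proof** Expand $\|f\|^2$ by (A.3). For (i), drop the terms with $i\ne i'$, which are non-negative. For (ii), every tent contributes a non-negative amount, and the $j$th contributes $2^{-j}\|\mathbf c\|_2^2$ because its Gram matrix is the identity. ∎

### B.2. The Decoder

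Define $E$ by (1) with this $\psi$. By (A.2),

$$
E(D+t)=\mathsf T_{(t,t)}E(D). \tag{B.2}
$$

**Lem B.2 (Equal Encodings):** Let $D,D'\in\tilde{\mathcal D}$. If $\mathsf T_\tau E(D)=\mathsf T_{\tau'}E(D')$, then $\mathsf T_\tau k(D)=\mathsf T_{\tau'}k(D')$.

**Proof** After applying $\mathsf T_{-\tau'}$, we may assume that $\tau'=0$. The last channel then gives $\tau=(t,t)$, by (A.2). By (B.2) and equivariance of $k$, we may replace $D$ with $D+t$ and assume that $\tau=0$ too.

Thus $E(D)=E(D')$. Comparing the coefficients of $\psi_{(x,x)}$ gives

$$
\sum_{i:\,x_i=x}y_i^p=\sum_{i:\,x'_i=x}(y'_i)^p\qquad\text{for all }x\in\mathbb R\text{ and }p=0,\dots,K .
$$

The case $p=0$ shows that both data sets have the same number $m\le K$ of outputs at $x$. By Newton's identities, the power sums of orders $1,\dots,m$ of $m$ numbers determine the monic polynomial with those numbers as roots. The outputs at $x$ therefore agree as multisets. Hence $D'$ is a permutation of $D$, and $k(D)=k(D')$. ∎

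**Lem B.3 (Convergent Encodings):** Let $D_l\in\tilde{\mathcal D}$ be non-empty and let $s_l\in\mathbb R$. If $e^l=\mathsf T_{(0,s_l)}E(D_l)$ converges in $\mathcal H\times C$, then $|D_l|+|s_l|$ is bounded.

**Proof** Let $e$ be the limit, and let $D_l=(\mathbf x^l,\mathbf y^l)$ have size $n_l$. For $p=0,\dots,K$,

$$
e^l_p=\sum_{i=1}^{n_l}(y^l_i)^p\,\psi_{z^l_i},\qquad z^l_i=(x^l_i,\;x^l_i+s_l).
$$

By convergence, there is a $B$ with $\|e_p^l\|^2\le B$ for all $l$ and $p$.

*Sizes.* Lem B.1(i) applied to $e^l_0$ gives $n_l\le B$.

*Inputs and shifts.* By (A.3), $e^l_0\to e_0$ uniformly, so $e_0$ vanishes at infinity. Since $e^l_0(z^l_i)\ge1$, for large $l$ every $z^l_i$ lies in the bounded set $\{e_0\ge\frac12\}$. This bounds the inputs. It also bounds $s_l$, because $n_l\ge1$.

*Outputs.* If $K\ge2$, then Lem B.1(i) applied to $e^l_2$ gives $\sum_i(y^l_i)^4\le B$. If $K=1$, take $j\ge1$ with $2^{j-1}\le|D_l|<2^j$. By (B.1), Lem B.1(ii) applies to $e^l_1$, so

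$$
\|\mathbf y^l\|_2^2\le2^jB\le2B\big(n_l+\|\mathbf x^l\|_2+\|\mathbf y^l\|_2\big).
$$

As $n_l+\|\mathbf x^l\|_2$ is bounded, this quadratic inequality bounds $\|\mathbf y^l\|_2$. ∎

It remains to name the domain of the decoder. Set

$$
\mathcal O=\{\mathsf T_\tau E(D):D\in\tilde{\mathcal D},\ \tau\in\mathbb R^2\},
$$

and let $\mathcal O_+$ be the part that comes from non-empty $D$. Let $\mathcal H'$ be $\mathcal O_+$, together with the point $E(\varnothing)$ if $\varnothing\in\tilde{\mathcal D}$.

This is exactly the set $\mathcal H'=E_2(\tilde{\mathcal D}_2)$ of Bruinsma et al. (2021). They encode the planar inputs $z_i=(x_i,x_i)+\tau$ as $(\sum_i\phi(y_i)\psi_{z_i},\,\mathsf T_{\bar z}h)$, where $\bar z$ is the centroid of the $z_i$, or $0$ for the empty data set. For non-empty data, $\bar z-\tau$ is diagonal, so this encoding equals $\mathsf T_\tau E(D)$. The following theorem therefore contains their Thm E.1.

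**Thm B.1 (Representation of the Kernel Map):** Let $\tilde{\mathcal D}\subseteq\mathcal D$ be closed, stable under translations and permutations, and of multiplicity at most $K$. Let $h$ be any source channel. Then there is a continuous stationary kernel $\psi$ on $\mathbb R^2$ such that $\mathcal H'$ is closed in $\mathcal H_\psi^{K+1}\times C$ and the following holds. For every continuous, translation-equivariant kernel map $k$ on $\tilde{\mathcal D}$, there is a map $\rho\colon\mathcal O\to C$ that commutes with all translations of $\mathbb R^2$, is continuous on $\mathcal H'$, and satisfies

$$k(D)=\rho(E(D))\qquad\text{for all }D\in\tilde{\mathcal D}.$$

**Proof** Take $\psi$ from App B.1. By Lem B.2, formula (2) defines a map $\rho$ on $\mathcal O$. By construction, $\rho$ commutes with translations and $\rho\circ E=k$.

Let $e^l\in\mathcal O_+$ converge to $e\in\mathcal H\times C$. By (B.2), we can write $e^l=\mathsf T_{(0,s_l)}E(D_l)$ with $D_l\in\tilde{\mathcal D}$ non-empty. By Lem B.3 and compactness of the sets $\tilde{\mathcal D}^{(j)}$, every subsequence has a further subsequence along which $(D_l,s_l)\to(D,s)$, with $D\in\tilde{\mathcal D}$ non-empty.

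Along it, $e^l\to\mathsf T_{(0,s)}E(D)$ pointwise, because $\phi$, $\psi$, and $h$ are continuous. Also $e^l\to e$ pointwise, so $e=\mathsf T_{(0,s)}E(D)\in\mathcal O_+$. Moreover, by continuity of $k$ and (A.1),

$$
\rho(e^l)=\mathsf T_{(0,s_l)}k(D_l)\to\mathsf T_{(0,s)}k(D)=\rho(e).
$$

The limit $\rho(e)$ does not depend on the subsequence, so the whole sequence $\rho(e^l)$ converges to it.

Thus $\mathcal O_+$ is closed and $\rho$ is continuous on it. Adding the single point $E(\varnothing)$ preserves both properties, since a point outside a closed set is isolated from it. ∎

If $K\ge2$, or if the outputs in $\tilde{\mathcal D}$ are bounded, then Lem B.1(ii) is needed only for linear independence. In those cases the same proof works for every continuous, non-negative, strictly positive-definite $\psi$ that vanishes at infinity and has $\psi(0)=1$, such as the exponentiated quadratic.

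## Appendix C. Sharpness of the Representation

This appendix is not used in the proof. It explains two features of Thm B.1: the kernel depends on $\tilde{\mathcal D}$ when $K=1$, and continuity is asserted on $\mathcal H'$, as in the original, and not on all of $\mathcal O$.

**Prop C.1 (No Fixed Kernel Gives Closedness):** Let $\psi$ be any continuous, strictly positive-definite stationary kernel. Then there is a collection $\tilde{\mathcal D}$ as in Thm B.1, with $K=1$ and all data sets of size two, for which $\mathcal H'$ is not closed in $\mathcal H_\psi^2\times C$.

**Proof** Since $\|\psi_0-\psi_z\|^2=2\psi(0)-2\psi(z)$, for every $l\ge1$ there is an $\varepsilon_l>0$ with $\|\psi_0-\psi_{(\varepsilon_l,\varepsilon_l)}\|\le l^{-2}$. Let $D_l$ have inputs $(0,\varepsilon_l)$ and outputs $(l,-l)$, and let $\tilde{\mathcal D}$ consist of all translates and permutations of the $D_l$. Each $l$ contributes two lines in $\mathbb R^4$, and a bounded set meets only finitely many of these lines. Hence $\tilde{\mathcal D}$ is closed.

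Now $E(D_l)\to(2\psi_0,0,h)$. Every $e\in\mathcal H'$ has $e_1=l(\psi_z-\psi_{z'})$ for some $l\ge1$ and $z\ne z'$, so $e_1\neq0$. The limit is therefore not in $\mathcal H'$. ∎

**Prop C.2 (Continuity Can Fail on $\mathcal O$):** Suppose that $\varnothing\in\tilde{\mathcal D}$. There are a source channel $h$ and a continuous, translation-equivariant kernel map $k$ such that, for any $\psi$, no translation-equivariant $\rho$ with $\rho\circ E=k$ is continuous on $\mathcal O$.

**Proof** Let $k(D)(u,v)=e^{-(u-v)^2}$ for every $D$, and let

$$h(u,v)=\cos\big(2\pi(u-v)\big)+\cos\big(2\sqrt2\,\pi(u-v)\big).$$

This function depends only on $u-v$ and equals $2$ exactly on the diagonal, so it satisfies (A.2). Define integers $p_l,q_l$ by $(1+\sqrt2)^l=p_l+q_l\sqrt2$. Then $q_l\to\infty$ and $|p_l-q_l\sqrt2|=(\sqrt2-1)^l\to0$. Hence $\mathsf T_{(0,q_l)}h\to h$ uniformly, and so $\mathsf T_{(0,q_l)}E(\varnothing)\to E(\varnothing)$. However, equivariance forces

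$$\rho\big(\mathsf T_{(0,q_l)}E(\varnothing)\big)(0,0)=e^{-q_l^2}\to0,\qquad\text{whereas}\qquad\rho(E(\varnothing))(0,0)=1 .$$

Thus $\rho$ is not continuous on $\mathcal O$. ∎
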